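# Additive Confidence Ellipsoids for Logistic Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence ellipsoid for a Logistic Bandit should be shaped like the Fisher information at the true parameter. Unless an exponentially long warm-up is run first, known bounds in this metric have a squared radius of order $S^2d$ or more, where $d$ is the dimension and $S$ bounds the parameter's norm. We ask whether this product is unavoidable, and show that it is not. Under arbitrary adaptive sampling, the minimax squared radius is $d+S^2$ up to logarithmic factors. Maximum likelihood misses this rate: for every ridge penalty its error can be of order $Sd$. We attain the rate in one pass by coupling a second-order perceptron with an *auditor* that bets against its large errors. A polynomial-time auditor gives $d+S^2\sqrt d$, which is optimal up to logarithms when $d\ge S^4$.

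## 1 INTRODUCTION

**Logistic Bandit.** Optimal algorithms for Logistic Bandits measure estimation error in the Fisher information at the true parameter $\theta_\star$ (Faury et al., 2020; Abeille et al., 2021). Faury et al. (2022) showed that this geometry can be tracked online. Their procedure `ECOLog` maintains an estimate together with a matrix that stands in for the unknown information.

**Limitations.** The guarantees of Faury et al. (2022) take two forms. After a forced exploration of length exponential in $S$, the squared radius is $O(S^2+d\log(t/\delta))$. It is *additive*, as in Linear Bandits (Abbasi-Yadkori et al., 2011). Without forced exploration, their bound is $O(S^2d\log(t/\delta))$, and nothing certifies that the maintained matrix dominates the true information. Their bound in the true metric is $O(S^6d\log(t/\delta))$. Later work lowered the power of $S$ but kept the product. We ask:

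> *Without a warm-up, must $S$ multiply $d$ in a confidence ellipsoid that captures all of the Fisher information?*

**Main Contributions.** The answer is no. We give **(1)** a one-pass, polynomial-time procedure with an additive radius under arbitrary adaptive sampling. We then **(2)** determine the minimax radius up to logarithms. Finally, we show **(3)** that maximum likelihood cannot attain it, although adding linear constraints repairs it. Table 1 summarizes these results.

**Organization.** Section 2 states the problem and reviews earlier work. Section 3 presents the procedure. Section 4 sharpens it and gives lower bounds. All proofs are in the appendix.

| Method | Squared radius | Metric | One pass |
|---|---|---|---|
| Ridge MLE (Faury et al., 2022) | $S^6d$ | true, unobserved | no |
| Constrained MLE (Lee et al., 2024a) | $S^2d$ | true, unobserved | no |
| `ada-OFU-ECOLog`; Lee and Oh (2025) | $S^2d$ | proxy | yes |
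| Theorem 1 (polynomial time) | $d+S^2\sqrt d$ | dominates the true one | yes |
| Theorem 2 | $d+S^2$ | dominates the true one | yes |
| Lower bound, any method (Theorem 3) | $d+S^2$ | true | |
| Lower bound, MLE (Proposition 3) | $Sd$ | true | |

*Table 1: Guarantees without forced exploration, up to logarithmic factors. `ada-OFU-ECOLog` and Theorem 2 also keep a buffer of samples.*

## 2 PRELIMINARIES

### 2.1 The Learning Problem

**Setting.** In round $t\le T$ an arm $a_t\in\mathbb R^d$ is played and yields
$$r_{t+1}\sim\mathrm{Bernoulli}(\mu(a_t^\top\theta_\star)),\qquad \mu(z)=(1+e^{-z})^{-1}.$$
The $\sigma$-algebra $\mathcal F_t$ contains $a_t$ and all earlier arms, rewards and coin flips. A *sampling rule* chooses $a_t$ in any way from this past.

**Assumption 1 (Boundedness).** We have $\|a_t\|\le1$ and $\|\theta_\star\|\le S$, where $S$ is known. Throughout, $S\ge2$, $d\ge2$ and $\delta\le1/8$.

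**Fisher Ellipsoids.** The information collected before round $t$ is
$$H_t=\sum_{s<t}\dot\mu(a_s^\top\theta_\star)\,a_sa_s^\top .$$
Any radius can be reduced by shrinking the matrix that defines the ellipsoid, so we constrain both.

**Definition 1.** A procedure that outputs $(\theta_t,W_t)$ from the first $t-1$ observations gives *Fisher ellipsoids of radius $\gamma$* if, for every $\theta_\star$ and every sampling rule, with probability at least $1-\delta$,
$$\forall t\le T+1:\qquad \|\theta_t-\theta_\star\|^2_{W_t}\le\gamma\quad\text{and}\quad 2W_t\succeq H_t .$$

From here on, "radius" refers to the squared quantity $\gamma$. The definition implies $\|\theta_t-\theta_\star\|_{H_t}^2\le2\gamma$. It also gives computable intervals for all $a^\top\theta_\star$ at once, of half-width at most $\sqrt{2\gamma}\|a\|_{H_t^{-1}}$.

**Additional Notations.** We write $C,c>0$ for universal constants, $\kappa=1/\dot\mu(S)$, and
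$$\Gamma=d\log(e+T/d),\qquad L=\log(2d/\delta).$$
The cumulative log-loss of the $T$ observations is $\mathcal L(\theta)$.

### 2.2 Previous Work and Remaining Challenges

**Batch Estimation.** The best bound we know on $\|\hat\theta-\theta_\star\|_{H_t}^2$ for arbitrary designs is $O(S^2(d\log(e+St/d)+\log(1/\delta)))$, due to Lee et al. (2024a). The factor $S^2$ disappears under burn-in conditions on the design (Ostrovskii and Bach, 2021; Jun et al., 2021). Likelihood-ratio sets have thresholds free of polynomial factors in $S$ (Lee et al., 2024b; Chardon et al., 2026). They are not ellipsoids, however, and Proposition 3 shows that their center can have a large Fisher error.

**Online Estimation.** Zhang and Sugiyama (2023) and Zhang et al. (2025) simplified `ECOLog` using mirror descent with a step size of order $S$. Lee and Oh (2025) obtain the radius $O(d\log t+S^2d)$, in a metric that omits the rounds of an adaptive warm-up. All these radii contain the product $S^2d$.

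**Challenges.** The gradient of the log-loss is bounded, whereas the Fisher metric charges errors quadratically. A step size of order $S$ compensates for this, but it amplifies the noise in all $d$ directions. We need a way to correct large errors whose cost barely depends on $d$.

## 3 MAIN RESULTS

Algorithm 1 forecasts a logit $z_t$, simulates a reward from it, and learns only when the simulated and observed rewards differ. On uncertain arms it consults an auditor, which supplies a correction $h(a,z)$.

> **Algorithm 1** (`AudLog`)
>
> **Input:** step size $M\in[8,6S]$, radius $\gamma$, an auditor.
>
> Set $\theta_1=0$ and $W_1=2L\,I$. For $t=1,\dots,T$:
>
> 1. Let $\theta'_t$ be the $W_t$-projection of $\theta_t$ onto $\{\theta:|a_t^\top\theta|\le S\}$.
> 2. If $16\gamma\|a_t\|^2_{W_t^{-1}}\le M^2$, set $z_t=a_t^\top\theta_t'$. Otherwise the round is *audited*. With $h$ the auditor's current function, let
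> $$F_t(z)=2M(z-a_t^\top\theta'_t)+h(a_t,z).$$
> Take $z_t=2S$ if $F_t(2S)<0$; else $z_t=-2S$ if $F_t(-2S)>0$; else the smallest root of $F_t$ in $[-2S,2S]$.
> 3. Draw $\hat r_t\sim\mathrm{Bernoulli}(\mu(z_t))$ independently, observe $r_{t+1}$, and set $g_t=\hat r_t-r_{t+1}$.
> 4. Set $W_{t+1}=W_t+g_t^2a_ta_t^\top$ and
> $$\theta_{t+1}=\operatorname*{argmin}_{\theta\in\mathbb R^d}\ \|\theta-\theta'_t\|^2_{W_t}+\big(g_t(z_t-a_t^\top\theta)-M\big)^2 .$$
> 5. If the round is audited and $g_t\ne0$, *report* $(a_t,z_t,g_t)$ to the auditor.

### 3.1 Statistical and Computational Guarantees

The next two results use the cubic auditor of Section 3.3. They are proved in Appendix C.

**Theorem 1 (Additive Radius).** With the cubic auditor and suitable $M$, `AudLog` gives Fisher ellipsoids of radius
$$\gamma\le C\big(\Gamma+S^2\sqrt{\Gamma L}+S^2L\big).$$
In particular, $\gamma\le C\big(d\log(e+T/d)+S^4\log(d/\delta)\big)$.

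**Proposition 1 (Computational Cost).** In Theorem 1, an unaudited round costs $O(d^2)$ operations and an audited round costs $O(d^3)$. The whole run makes at most $C\Gamma(\Gamma+L)$ reports, each costing a further $O(d^6)$. The memory is $O(d^4)$. With probability at least $1-\delta$, at most $C\kappa\Gamma(\Gamma+L)$ rounds are audited.

We count a symmetric eigendecomposition of order $N$ as $O(N^3)$ operations. The bound on the number of reports depends on neither $\kappa$ nor $S$.

### 3.2 Audited Learning

An auditor maps a list of reports to a function $h(a,z)$ that is continuous in $z$. Write $h_i$ for the function it holds before the $i$-th report. Reports satisfy $\|a\|\le1$, $|z|\le2S$ and $g=\pm1$.

**Definition 2.** An auditor has *range $G$* and *cost $R$* if $|h|\le G$ always, and some function $\phi$ satisfies the following.

- **(A1)** For $\|a\|\le 1$ and $|x|\le3S$,
$$x\,\phi(a,x)\ge0,\qquad |\phi(a,x)|\le G\min(1,|x|),\qquad M|x|+|\phi(a,x)|\ge4x^2 .$$
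- **(A2)** For every list of reports and every $\|\theta\|\le S$, with $x_i=z_i-a_i^\top\theta$,
$$\sum_i g_i\big[\phi(a_i,x_i)-h_i(a_i,z_i)\big]\le R+\sum_i\Big(x_i^2+\frac{M^2}{64\Gamma}\Big).$$

Thus the auditor bets on the sign $g_i$ almost as well as a player who knows $\theta$ and stakes at least of order $x_i^2$ on large errors.

**Proposition 2 (Confidence Set).** Given such an auditor, `AudLog` run with
$$\gamma=2\big[2LS^2+2M^2\Gamma+R+28(3MS+G)L\big]\tag{1}$$
gives Fisher ellipsoids of radius $\gamma$, and $2W_t\succeq H_t+I$ on the same event. It always makes at most $32\gamma\Gamma/M^2$ reports.

**Proof Sketch.** Let $x_t=z_t-a_t^\top\theta_\star$. Without an auditor, $\|\theta_t-\theta_\star\|^2_{W_t}$ increases by at most $g_t^2x_t^2-2Mg_tx_t$, plus terms that sum to $2M^2\Gamma$. This has negative mean only when $|x_t|$ is at most of order $M$. That forces $M\approx S$, and hence the product $S^2\Gamma$. Step 2 chooses $z_t$ so that the auditor's winnings cancel the cost of deviating from $a_t^\top\theta'_t$. By (A2), the restoring term $2Mx_t$ then becomes $2Mx_t+\phi(a_t,x_t)$. By (A1), this suffices at every scale. Appendix B gives the full proof.

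**Remark (Origins of the Ingredients).** Step 4 is a variant of the second-order perceptron (Cesa-Bianchi et al., 2005) and of Online Newton Step (Hazan et al., 2007). The projection in Step 1 is from Luo et al. (2016). Choosing a forecast that neutralizes a bettor is *defensive forecasting* (Vovk et al., 2005). Reserving special treatment for uncertain rounds follows Faury et al. (2022) and Lee and Oh (2025). Both our auditors use the second-order inequality behind the Prod algorithm (Cesa-Bianchi et al., 2007).

### 3.3 The Cubic Auditor

We take $\phi(a,x)=4x^3/M$. The cube $(z-a^\top\theta)^3$ is a quadratic form in a vector of dimension $(d+1)^2$ and norm $O(S)$. Matrix exponential weights (Tsuda et al., 2005) pay only the logarithm of that dimension. Hazan et al. (2012) use a similar lifting for matrix prediction.

Let $b=(z/(2S),-a)\in\mathbb R^{d+1}$ and
$$J(a)=\begin{pmatrix}0&a^\top\\ a&0\end{pmatrix},\qquad A(a,z)=bb^\top\otimes\big(zI-SJ(a)\big),\qquad B(a,z)=bb^\top\otimes I .$$
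Set $\eta=M/(72S^2)$ and $X_1=0$. The auditor is
$$h_i(a,z)=\frac{20S^2}{M}\cdot\frac{\operatorname{tr}\big(e^{X_i}A(a,z)\big)}{1+\operatorname{tr}e^{X_i}},\qquad X_{i+1}=X_i+\eta g_iA(a_i,z_i)-18S^2\eta^2B(a_i,z_i).$$

**Lemma 1.** This auditor has range $120S^3/M$ and cost $2880S^4L/M^2$.

### 3.4 Exploration Strategy

Given finite arm-sets $\mathcal A_t$, possibly chosen adaptively, play
$$a_t\in\operatorname*{argmax}_{a\in\mathcal A_t}\ a^\top\theta_t+\sqrt\gamma\,\|a\|_{W_t^{-1}} .$$
Let $a_{\star,t}$ be the best arm in $\mathcal A_t$.

**Corollary 1 (Regret Bound).** In the setting of Proposition 2, with probability at least $1-\delta$,
$$\sum_{t\le T}\big[\mu(a_{\star,t}^\top\theta_\star)-\mu(a_t^\top\theta_\star)\big]\le C\sqrt{\gamma\Gamma\sum_{t\le T}\dot\mu(a_{\star,t}^\top\theta_\star)}+C\kappa\gamma\Gamma .$$

With the cubic auditor, the leading coefficient is $\tilde O(d+Sd^{3/4})$, compared with $\tilde O(Sd)$ in Faury et al. (2022) and Lee and Oh (2025). We do not claim that this dependence on $S$ is optimal for regret. Lee et al. (2024b) avoid it with non-ellipsoidal sets, at a cost of $\Omega(t)$ per round.

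## 4 REACHING THE MINIMAX RADIUS

### 4.1 A Multi-Scale Auditor

**Intuition.** Recognizing an error of size $m$ only requires knowing the logits to accuracy of order $m$. Under a Gaussian prior this costs about $S^2/m^2$ nats in any dimension, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The stake at this scale is $m^2$, so each scale costs about $S^2$. We use one family of sleeping experts (Freund et al., 1997) per dyadic scale. Such decompositions by scale also appear in contextual search (Liu et al., 2021).

**Construction.** Let
$$\mathcal M=\{2^jM/4:j\ge0\}\cap(0,3S],\qquad \eta=\frac1{1408},\qquad\varepsilon=\frac{M^2}{64S^2\Gamma},\qquad \nu^2=\frac1{32\log(2/\varepsilon)} .$$
Let $\sigma$ be the odd function that equals $0$ on $[0,\frac12]$, equals $1$ on $[1,\infty)$, and is linear in between. For $m\in\mathcal M$, start from $\pi_{m,1}=\mathcal N(0,\nu^2m^2I)$ and set
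$$\pi_{m,i+1}(dw)\propto\Big[1+\eta g_i\,\sigma\Big(\frac{z_i-a_i^\top w}{m}\Big)\Big]\pi_{m,i}(dw),$$
$$h_i(a,z)=64\sum_{m\in\mathcal M}m^2\int\sigma\Big(\frac{z-a^\top w}{m}\Big)\pi_{m,i}(dw).$$

**Theorem 2 (Near-Minimax Radius).** With this auditor and $M=\max(8,S/\sqrt\Gamma)$, `AudLog` gives Fisher ellipsoids of radius
$$\gamma\le C\big(\Gamma+S^2L+S^2\log^2\Gamma\big).$$
It stores at most $C\Gamma^2(L+\log^2\Gamma)$ reports.

The proof is in Appendix D.

### 4.2 Lower Bounds

**Theorem 3.** Let $T\ge d^2+2(d+S^2)L$.

1. Fisher ellipsoids require $\gamma\ge c\,(d+S^2L)$.
2. Suppose an estimator satisfies $\|\hat\theta-\theta_\star\|^2_{H_{T+1}}\le\gamma$ with probability at least $1-\delta$ on every instance. Then $\gamma\ge c\,(d+S^2\log(1/\delta))$.

Both claims hold for randomized procedures and already for deterministic designs.

The minimax radius is therefore $\tilde\Theta(d+S^2)$. The factor $S^2$ must multiply $\log(d/\delta)$, but it need not multiply $d$.

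### 4.3 Maximum Likelihood

The additive rate cannot be obtained from a sharper analysis of the usual estimator.

**Proposition 3.** Let $d\ge8S$, $T\ge401d^2$ and $\lambda\ge0$. Let $\hat\theta$ minimize $\mathcal L(\theta)+\frac\lambda2\|\theta\|^2$, either over $\mathbb R^d$ or over $\{\|\theta\|\le S\}$. For some $\theta_\star$ and some sampling rule, $\|\hat\theta-\theta_\star\|^2_{H_{T+1}}\ge c\,Sd$ with probability at least $3/4$.

Forbidding gross misclassifications repairs the estimator, up to logarithms, and keeps the program convex.

**Proposition 4.** Let $\hat\theta$ minimize $\mathcal L$ over
$$\mathcal K=\big\{\|\theta\|\le S:\ (2r_{t+1}-1)\,a_t^\top\theta\ge-\log(4T/\delta)\ \text{ for all }t\le T\big\}.$$
For every sampling rule, $\|\hat\theta-\theta_\star\|^2_{H_{T+1}}\le C(d+S^2)\log^3(ST/\delta)$ with probability at least $1-\delta$.

**Remaining Gaps.** Proposition 4 attains the minimax rate in polynomial time, but it is a batch method and does not supply a matrix $W_t$. We do not know how to evaluate the auditor of Theorem 2 in polynomial time. Polynomial-time Fisher ellipsoids of radius $\tilde O(d+S^2)$ thus remain open for $d\ll S^4$. Our lower bounds do not account for the factor $\log(e+T/d)$ or the term $S^2\log^2\Gamma$. We have not optimized constants.

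---

# Supplementary Material

## ORGANIZATION OF THE APPENDIX

- Appendix A lists the standard facts we use.
- Appendix B proves Proposition 2 and Corollary 1.
- Appendices C and D analyze the two auditors.
- Appendix E proves Theorem 3.
- Appendix F proves Propositions 3 and 4.

## A PRELIMINARIES

**(F1) Elliptical potential** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). If $\|v_t\|\le1$, $\lambda\ge1$ and $V_t=\lambda I+\sum_{s<t}v_sv_s^\top$, then $\sum_{t\le T}\|v_t\|^2_{V_t^{-1}}\le2\Gamma$.

**(F2) Trace inequalities.** For symmetric $X$ and $Z$, $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$ (Golden–Thompson). For fixed $X$ and bounded random $Z$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{X+Z}\le\operatorname{tr}\exp(X+\log\mathbb Ee^Z)$ (Tropp, 2011).

**(F3) Ville's inequality.** A nonnegative supermartingale started at $u$ ever exceeds $u/\delta$ with probability at most $\delta$.

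**(F4) Scalar bounds.** We have $|\ddot\mu|\le\dot\mu\le\frac14$, and $\dot\mu\ge\frac16$ on $[-1,1]$. Also $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$.

## B CONCENTRATION AND CONFIDENCE SETS

Write
$$\Phi_t=\|\theta_t-\theta_\star\|^2_{W_t},\quad x_t=z_t-a_t^\top\theta_\star,\quad \bar x_t=z_t-a_t^\top\theta'_t,\quad \tau_t=g_t^2\|a_t\|^2_{W_t^{-1}} .$$
Then $|x_t|\le3S$, and $\sum_t\tau_t\le2\Gamma$ by (F1).

### B.1 Three Lemmas

**Lemma 2.** $\Phi_{t+1}\le\Phi_t+g_t^2x_t^2-2Mg_tx_t+2Mg_t\bar x_t+M^2\tau_t$.

*Proof.* The objective in Step 4 equals
$$\|\theta-\theta_{t+1}\|^2_{W_{t+1}}+\frac{(g_t\bar x_t-M)^2}{1+\tau_t}.$$
The slab in Step 1 contains $\theta_\star$, so $\|\theta_t'-\theta_\star\|^2_{W_t}\le\Phi_t$. Evaluating the objective at $\theta_\star$ gives
$$\Phi_{t+1}\le\Phi_t+(g_tx_t-M)^2-\frac{(g_t\bar x_t-M)^2}{1+\tau_t}.$$
Now apply $u^2/(1+\tau_t)\ge-2Mu-M^2(1+\tau_t)$ with $u=g_t\bar x_t-M$. ∎

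**Lemma 3.** Let $g=\hat r-r$, where $\hat r$ and $r$ are independent Bernoulli variables with means $p=\mu(z)$ and $q=\mu(z-x)$. Suppose that $x\chi\ge0$ and
$$8|x|+4x^2\le|\chi|\le G'\min(1,|x|).$$
Then $Y=2g^2x^2-g\chi$ satisfies $\mathbb E\exp(Y/(14G'))\le1$.

*Proof.* If $x=0$ then $Y=0$. Otherwise put $\Delta=p-q=\mathbb Eg$, which has the sign of $x$. The probabilities of $g=1$ and $g=-1$ are $p(1-q)$ and $q(1-p)$. Their ratio is $e^x$, so
$$\mathbb Eg^2=\Delta\coth(x/2)\le|\Delta|\,(1+2/|x|).$$
Hence $\mathbb EY\le(2x^2+4|x|)|\Delta|-|\chi\Delta|\le-|\chi\Delta|/2$. Moreover $|Y|\le\frac32|g\chi|\le\frac32G'$, and therefore
$$\mathbb EY^2\le\tfrac94\chi^2|\Delta|(1+2/|x|)\le\tfrac{27}4G'|\chi\Delta| .$$
The claim follows from $e^u\le1+u+u^2$ for $u\le1$, since $27/56<1/2$. ∎

**Lemma 4.** With probability at least $1-\delta/2$, we have $2W_t\succeq H_t+I$ for all $t$.

*Proof.* In the notation of Lemma 3, $\mathbb E[g_t^2\mid\mathcal F_t]\ge\min(q,1-q)\ge\dot\mu(a_t^\top\theta_\star)$. Let $Z_t=-g_t^2a_ta_t^\top$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
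$$\log\mathbb E[e^{Z_t}\mid\mathcal F_t]\preceq\mathbb E[e^{Z_t}\mid\mathcal F_t]-I\preceq-\tfrac12\dot\mu(a_t^\top\theta_\star)a_ta_t^\top .$$
By (F2) and monotonicity of the trace exponential, $\operatorname{tr}\exp(\frac12H_t+\sum_{s<t}Z_s)$ is a supermartingale started at $d$. By (F3), with probability at least $1-\delta/2$, we have $\frac12H_t-(W_t-2LI)\preceq LI$ for all $t$. Finally, $L\ge1$. ∎

### B.2 Proof of Proposition 2

**Counting reports.** Every report has $\tau_t>M^2/(16\gamma)$. There are therefore at most $32\gamma\Gamma/M^2$ of them, and the terms $M^2/(64\Gamma)$ in (A2) sum to at most $\gamma/2$.

**A pathwise bound.** On audited rounds set $\phi_t=\phi(a_t,x_t)$ and $\rho_t=-F_t(z_t)$, so that
$$2M\bar x_t=-h(a_t,z_t)-\rho_t .$$
On the other rounds $\bar x_t=0$, and we set $\phi_t=\rho_t=0$. Define
$$\chi_t=2Mx_t+\phi_t+\rho_t,\qquad Y_t=2g_t^2x_t^2-g_t\chi_t .$$
Sum Lemma 2 over rounds and apply (A2) at $\theta=\theta_\star$. Rounds with $g_s=0$ contribute nothing, so
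$$\Phi_{t+1}\le2LS^2+2M^2\Gamma+R+\frac\gamma2+\sum_{s\le t}Y_s .\tag{2}$$

**The hypotheses of Lemma 3.** The variable $\chi_t$ is $\mathcal F_t$-measurable. Suppose $\rho_t\ne0$ and $z_t=2S$. Then $x_t\ge S$, $\bar x_t\ge S$, and $0<\rho_t\le|h(a_t,z_t)|\le G$. The case $z_t=-2S$ is symmetric. Together with (A1), this shows that all three terms of $\chi_t$ have the sign of $x_t$, and that
$$|\chi_t|\le G'\min(1,|x_t|),\qquad G'=6MS+2G .$$

For the lower bound on $|\chi_t|$, assume $\Phi_t\le\gamma$. On an unaudited round, Cauchy–Schwarz gives $|x_t|\le M/4$, hence $M|x_t|\ge4x_t^2$. On an audited round, (A1) gives $M|x_t|+|\phi_t|\ge4x_t^2$. Since $M\ge8$, both cases yield $|\chi_t|\ge8|x_t|+4x_t^2$.

**Conclusion.** By Lemma 3 and (F3), with probability at least $1-\delta/2$,
$$\forall t:\qquad\sum_{s\le t}\mathbf 1\{\Phi_s\le\gamma\}\,Y_s\le14G'\log(2/\delta)\le28(3MS+G)L .$$
We have $\Phi_1\le2LS^2\le\gamma$. On the event above, if $\Phi_1,\dots,\Phi_t\le\gamma$, then (1) and (2) give $\Phi_{t+1}\le\gamma$. Induction and a union bound with Lemma 4 finish the proof. ∎

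### B.3 Proof of Corollary 1

Work on the event of Proposition 2. Let $u_t=(a_{\star,t}-a_t)^\top\theta_\star$ and $\dot\mu_t=\dot\mu(a_t^\top\theta_\star)$. Optimism gives
$$u_t^2\le4\gamma\|a_t\|^2_{W_t^{-1}}\le8\gamma\|a_t\|^2_{(H_t+I)^{-1}} .$$
By (F1), $\sum_t\dot\mu_tu_t^2\le16\gamma\Gamma$. Let $\mathcal R$ denote the regret. Taylor's formula and Cauchy–Schwarz yield
$$\mathcal R\le\sum_t\big(\dot\mu_tu_t+u_t^2/8\big)\le4\sqrt{\gamma\Gamma\textstyle\sum_t\dot\mu_t}+2\kappa\gamma\Gamma .$$
As in Abeille et al. (2021), the bound $|\ddot\mu|\le\dot\mu$ gives $\sum_t\dot\mu_t\le\mathcal R+\sum_t\dot\mu(a_{\star,t}^\top\theta_\star)$. Solving for $\mathcal R$ proves the claim. ∎

## C THE CUBIC AUDITOR

### C.1 Proof of Lemma 1

**Range and (A1).** We have $\|b\|^2\le2$ and $\|zI-SJ(a)\|\le3S$. Hence $\|A\|\le6S$ and $A^2\preceq18S^2B$. It follows that $|h|\le120S^3/M$. For $|x|\le3S$,
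$$4|x|^3/M\le(108S^3/M)\min(1,|x|).$$
The AM–GM inequality gives $M|x|+4|x|^3/M\ge4x^2$.

**Growth of the potential.** Write $A_i=A(a_i,z_i)$, $B_i=B(a_i,z_i)$ and $\Psi_i=\log(1+\operatorname{tr}e^{X_i})$. The matrices $A_i$ and $B_i$ commute, and $\|\eta A_i\|\le M/(12S)\le\frac12$. Applying (F4) in a common eigenbasis gives
$$\exp\big(\eta g_iA_i-18S^2\eta^2B_i\big)\preceq I+\eta g_iA_i .$$
By Golden–Thompson and $\log(1+u)\le u$,
$$\Psi_{i+1}-\Psi_i\le\frac{\eta M}{20S^2}\,g_ih_i(a_i,z_i).$$
Also $\Psi_1=\log(1+(d+1)^2)\le2L$.

**The comparator.** Write $\theta=S\sin(2\alpha)\,u$ with $\|u\|=1$. The unit vector $\xi=(\cos\alpha,\ u\sin\alpha)$ satisfies $S\xi^\top J(a)\xi=a^\top\theta$. Let $v=(2S,\theta)\otimes\xi$. Then
$$\|v\|^2\le5S^2,\qquad v^\top A_iv=x_i^3,\qquad v^\top B_iv=x_i^2 .$$
After $n$ reports, $\Psi_{n+1}\ge\max(0,\lambda_{\max}(X_{n+1}))$. Therefore
$$\eta\sum_ig_ix_i^3-18S^2\eta^2\sum_ix_i^2=v^\top X_{n+1}v\le5S^2\Psi_{n+1}\le10S^2L+\frac{\eta M}4\sum_ig_ih_i(a_i,z_i).$$
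Multiply by $4/(\eta M)$ and use $72S^2\eta=M$. This gives (A2) with $R=2880S^4L/M^2$. ∎

### C.2 Proof of Theorem 1 and Proposition 1

**Radius.** Since $M\le6S$, equation (1) and Lemma 1 give $\gamma\le C(M^2\Gamma+S^4L/M^2)$. Let $M$ be the point of $[8,6S]$ closest to $S(L/\Gamma)^{1/4}$. Then
$$M^2\Gamma\le64\Gamma+S^2\sqrt{\Gamma L},\qquad \frac{S^4L}{M^2}\le S^2\sqrt{\Gamma L}+S^2L,\qquad\frac{S^4L}{M^4}\le\Gamma+L .$$
The first two inequalities prove the main bound of Theorem 1. Its second form follows from $2S^2\sqrt{\Gamma L}\le\Gamma+S^4L$. The third inequality gives $\gamma/M^2\le C(\Gamma+L)$, which bounds the number of reports through Proposition 2.

**Operations.** Step 1 moves $\theta_t$ along $W_t^{-1}a_t$ until its logit lies in $[-S,S]$. Step 4 reads
$$\theta_{t+1}=\theta_t'+g_t(g_t\bar x_t-M)W_{t+1}^{-1}a_t .$$
Both cost $O(d^2)$ with the Sherman–Morrison formula. The function $h$ is a cubic form in $(a,z)$. After each report we recompute its $O(d^3)$ coefficients from an eigendecomposition of order $(d+1)^2$. An audited round then forms the univariate cubic $F_t$ in $O(d^3)$ operations and solves it.

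**Audited rounds.** Let $V_t=I+\kappa^{-1}\sum_{s<t}a_sa_s^\top$. On the event of Lemma 4 we have $2W_t\succeq V_t$. Every audited round then has $\|a_t\|^2_{V_t^{-1}}>M^2/(32\gamma)$. By (F1), there are at most $64\kappa\Gamma\gamma/M^2$ such rounds. ∎

## D THE MULTI-SCALE AUDITOR

We prove Theorem 2. Note that $8\le M\le6S$, $\varepsilon<\frac12$, $\sum_{m\in\mathcal M}m\le6S$ and $\sum_{m\in\mathcal M}m^2\le12S^2$. For a standard normal $Z$, we have $\mathbb P(\nu|Z|\ge\frac14)\le\varepsilon$. Define
$$\bar\sigma(a,u)=\mathbb E\,\sigma(u+\nu\|a\|Z),\qquad\phi(a,x)=64\sum_{m\in\mathcal M}m^2\,\bar\sigma(a,x/m).$$

**Range and (A1).** The function $\bar\sigma(a,\cdot)$ is odd, nondecreasing, $2$-Lipschitz and bounded by $1$. This gives the sign condition, and the bounds on $h$ and $\phi$, with $G=768S^2$.

If $|x|<M/4$, then $M|x|\ge4x^2$. Otherwise $m\le|x|<2m$ for some $m\in\mathcal M$. For $u\ge1$ we have $\bar\sigma(a,u)\ge\frac12-\frac\varepsilon2\ge\frac14$. Hence $|\phi(a,x)|\ge16m^2\ge4x^2$.

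**(A2).** Fix $m$ and let $\sigma_i(w)=\sigma((z_i-a_i^\top w)/m)$. The normalizing constants telescope, so
$$\log\int\prod_i(1+\eta g_i\sigma_i)\,d\pi_{m,1}\le\eta\sum_ig_i\int\sigma_i\,d\pi_{m,i}.$$
Let $Q=\mathcal N(\theta,\nu^2m^2I)$. It satisfies
$$\mathrm{KL}(Q\|\pi_{m,1})\le\frac{S^2}{2\nu^2m^2},\qquad\int\sigma_i\,dQ=\bar\sigma(a_i,x_i/m),\qquad\int\sigma_i^2\,dQ\le\mathbf 1\{m\le4|x_i|\}+\varepsilon .$$
Apply the variational inequality $\log\int e^fd\pi\ge\int f\,dQ-\mathrm{KL}(Q\|\pi)$, followed by (F4):
$$\sum_ig_i\Big[\bar\sigma(a_i,x_i/m)-\int\sigma_i\,d\pi_{m,i}\Big]\le\frac{S^2}{2\eta\nu^2m^2}+\eta\sum_i\big(\mathbf 1\{m\le4|x_i|\}+\varepsilon\big).$$
Multiply by $64m^2$ and sum over $m$. We have $\sum_{m\le4|x|}m^2\le22x^2$, $64\eta=1/22$ and $S^2\varepsilon=M^2/(64\Gamma)$. This proves (A2) with $R=C|\mathcal M|S^2\log(2/\varepsilon)$.

**Radius.** Since $S/M\le\sqrt\Gamma$, both $|\mathcal M|$ and $\log(2/\varepsilon)$ are at most $C\log\Gamma$. Also $M^2\Gamma\le64\Gamma+S^2$. Equation (1) now gives the stated radius. It also gives $\gamma/M^2\le C\Gamma(L+\log^2\Gamma)$, which bounds the number of reports. ∎

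## E LOWER BOUNDS

We prove Theorem 3. Each design below is padded to length $T$ with the zero arm, and any random seed is part of the sample space.

**The term $d$.** Play each basis vector $e_j$ exactly $d$ times, and draw $\theta_\star$ uniformly from $\{\pm d^{-1/2}\}^d$. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of $\sqrt d\,\tanh(1/(2\sqrt d))\le\frac12$. By Pinsker's inequality, each sign is estimated wrongly with probability at least $\frac14$.

The expected number of wrong signs is thus at least $d/4$. So at least $d/8$ signs are wrong with probability at least $\frac17>\delta$. Each wrong sign contributes at least $\dot\mu(d^{-1/2})\ge\frac16$ to $\|\hat\theta-\theta_\star\|^2_{H_{T+1}}$. Thus $\gamma\ge cd$ in both parts.

**The term $S^2L$ in part 1.** Let $n=\lfloor\log_2(d/(2\delta))\rfloor\ge cL$, and play each $e_j$ exactly $n$ times. Let $P_0$ and $P_j$ be the laws under $\theta_\star=0$ and $\theta_\star=Se_j$.

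Suppose an output $(\hat\theta,W)$ at time $T+1$ is valid for both $0$ and $Se_j$. Validity for $0$ gives $W\succeq\frac n8I$. The triangle inequality then gives
$$nS^2/8\le\|Se_j\|_W^2\le4\gamma .$$
Assume for contradiction that $\gamma<nS^2/32$. Let $E$ be the event that the output is invalid for $0$. Then $P_0(E)\le\delta$ and $P_j(E)\ge1-\delta$ for every $j$.

Under $P_0$, the likelihood ratios $dP_j/dP_0$ are independent, have mean one, and are bounded by $2^n$. Their average $\Lambda$ therefore has variance at most $2^n/d$. By Cauchy–Schwarz,
$$\tfrac34\le1-2\delta\le\mathbb E_0[(\Lambda-1)\mathbf 1_E]\le\sqrt{\delta2^n/d}\le1/\sqrt2 ,$$
which is a contradiction.

**The term $S^2\log(1/\delta)$ in part 2.** Let $n=\lfloor\log(1/(2\delta))\rfloor\ge1$. Play $e_1$ and $e_2$ each $n$ times, and play $(e_1+e_2)/S$ exactly $\lceil nS^2\rceil$ times. Compare $\theta_\star=Se_1$ with $\theta_\star=Se_2$.

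Under either parameter, the first $2n$ rewards all equal $1$ with probability $(\mu(S)/2)^n>e^{-n}\ge2\delta$. The remaining rewards have the same law under both. So some output $\hat\theta$ is valid for both parameters. It satisfies
$$\tfrac n4\hat\theta_1^2\le\gamma,\qquad\tfrac n4\hat\theta_2^2\le\gamma,\qquad\tfrac n6(\hat\theta_1+\hat\theta_2-S)^2\le\gamma .$$
One of the three squared quantities is at least $S^2/9$. Hence $\gamma\ge nS^2/54$. ∎

## F MAXIMUM LIKELIHOOD

### F.1 Proof of Proposition 3

Let $m=400d/S^2$ and $k=\lfloor d/(2S)\rfloor\ge d/(4S)$.

**Small penalty: $\lambda\le m/4$.** Take $\theta_\star=0$. First play each $e_j/S$ exactly $400d$ times, and let $f$ be the penalized loss of these observations. On the ball of radius $S$,
$$\tfrac m6I\preceq\nabla^2f\preceq\tfrac m2I .$$
The coordinates of $\xi=\nabla f(0)$ are independent scaled Rademacher sums. So $\|\xi\|^2$ has mean $100d^2/S^2$, and its variance is at most $2/d$ times its squared mean. Since $d\ge16$, Chebyshev's inequality gives $5d/S\le\|\xi\|\le14d/S$ with probability at least $3/4$.

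On this event, let $\theta^0$ minimize $f$ over the ball. Strong convexity gives $\|\theta^0\|\le6\|\xi\|/m\le0.21S$. Hence $\nabla f(\theta^0)=0$, and smoothness gives $\|\theta^0\|\ge2\|\xi\|/m\ge S/40$.

Now play $v=\theta^0/\|\theta^0\|$ for $k$ rounds. This adds a convex $k$-Lipschitz function to $f$, which moves the minimizer over the ball by at most $6k/m\le S/80$. The new minimizer is still interior, so it equals $\hat\theta$ for either domain. Therefore $v^\top\hat\theta\ge S/80$, and
$$\|\hat\theta-\theta_\star\|^2_{H_{T+1}}\ge\tfrac k4(S/80)^2\ge c\,Sd .$$

**Large penalty: $\lambda>m/4$.** Take $\theta_\star=\frac S2(e_1+e_2)$. Play $e_1/S$ for $\lceil dS\rceil$ rounds and $(e_1-e_2)/\sqrt2$ for $k$ rounds. Stationarity in the second coordinate gives $|\hat\theta_2|\le k/\lambda\le S/200$. This also holds on the ball, whose Lagrange multiplier only increases $\lambda$.

If $\hat\theta_1\le S/4$, the first arm contributes at least $dS/96$ to the error. Otherwise the second arm, whose true logit is $0$, contributes at least $kS^2/160$. ∎

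### F.2 Proof of Proposition 4

Write $K=\log(4T/\delta)$, $y_t=2r_{t+1}-1$, $z_t^\star=a_t^\top\theta_\star$, $\dot\mu_t=\dot\mu(z_t^\star)$ and $x_t=a_t^\top(\hat\theta-\theta_\star)$. Since $\mathbb P(y_tz^\star_t<-K)\le e^{-K}$, we have $\theta_\star\in\mathcal K$ with probability at least $1-\delta/4$. We bound $\sum_t\dot\mu_tx_t^2$ over three groups of rounds.

**Rounds with $|z_t^\star|>K$.** Here $\dot\mu_t\le1/T$, so these rounds contribute at most $4S^2$.

**Rounds with $|x_t|\le5K$.** We use the classical Hellinger argument for maximum likelihood. With $\psi(z)=\log(1+e^z)$, let
$$D_t(\theta)=\tfrac12\psi(a_t^\top\theta)+\tfrac12\psi(z^\star_t)-\psi\big((a_t^\top\theta+z^\star_t)/2\big).$$
For fixed $\theta$, the variable $\exp\big(\sum_tD_t(\theta)-\frac12(\mathcal L(\theta)-\mathcal L(\theta_\star))\big)$ has mean one. Its exponent is $T$-Lipschitz in $\theta$. Apply Markov's inequality on a $(1/T)$-net of the ball, and use $\mathcal L(\hat\theta)\le\mathcal L(\theta_\star)$. Outside a further event of probability $\delta/4$,
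$$\sum_tD_t(\hat\theta)\le d\log(3ST)+\log(4/\delta)+1 .$$
On each side of $0$, $D_t(\hat\theta)$ increases with $|x_t|$. Also $\psi''\ge\dot\mu_t/e$ within distance $1$ of $z_t^\star$. Hence $D_t(\hat\theta)\ge\dot\mu_t\min(1,x_t^2)/(8e)$. These rounds therefore contribute at most $CK^2(d\log(3ST)+K)$.

**Remaining rounds.** Here $|z^\star_t|\le K$ and $|a_t^\top\hat\theta|>4K$. Consider the scales $m=2^j\cdot4K\le S$ with $j\ge0$. Their number $N$ is at most $\log_2S$, and we may assume $N\ge1$. Each remaining round has a scale with $m\le|a_t^\top\hat\theta|<2m$, and then $|x_t|\le3m$.

For each scale, let $\pi_m=\mathcal N\big(0,\frac{m^2}{32\log(4T)}I\big)$ and
$$E_m(w)=\prod_{t:\,|a_t^\top w|\ge3m/4}\mathbf 1\{y_ta_t^\top w>0\}\,e^{\dot\mu_t}.$$
Either label has conditional probability at most $1-\dot\mu_t\le e^{-\dot\mu_t}$, so $\mathbb EE_m(w)\le1$. With probability at least $1-\delta/2$, we thus have $\int E_m\,d\pi_m\le2N/\delta$ for all scales.

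The set $U=\{w:\max_t|a_t^\top w|\le m/4\}$ is symmetric, and a union bound gives $\pi_m(U)\ge\frac12$. By symmetry and the Gaussian change of measure,
$$\pi_m(\hat\theta+U)\ge\tfrac12\exp\big(-16S^2\log(4T)/m^2\big).$$
Take $w\in\hat\theta+U$. In every round of the product defining $E_m(w)$, the logit $a_t^\top\hat\theta$ has the sign of $a_t^\top w$ and magnitude at least $m/2>K$. Because $\hat\theta\in\mathcal K$, this sign is $y_t$, so no indicator vanishes. The product also includes every round with $|a_t^\top\hat\theta|\ge m$. Therefore
$$\sum_{t:\,|a_t^\top\hat\theta|\ge m}\dot\mu_t\le\frac{16S^2\log(4T)}{m^2}+\log\frac{4N}\delta .$$
Multiplying by $9m^2$ and summing over scales bounds the last group by $CS^2\big(N\log(4T)+\log(4N/\delta)\big)$. Adding the three groups proves the proposition. ∎
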